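\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Pro}[Th]{Proposition}
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title[Extremal types for isotropic spatial processes]{An extremal types theorem for isotropic spatial processes and the scope of max-mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Spatial extremes, asymptotic dependence/independence, max-stable process, max-mixture, nugget effect, realization problem, madogram}

\begin{document}

\begin{abstract}
We determine how general the max-mixture structure is. Consider a stationary, isotropic and stochastically continuous process on $\R^d$, $d\ge2$, whose normalized maxima converge in finite-dimensional distributions. We prove that the limit is a canonical max-mixture of white noise and a max-stable process. At all pairs of sites, and at almost every larger configuration, the latter has a spectral representation in which each storm may carry its own nugget effect. Exceptional configurations can occur. The mixture coefficient is the proportion of exceedances that belong to events of non-vanishing area. Conversely, each of these representations is the limit of a mixing process with smooth paths, whose Ledford--Tawn coefficients of all orders can be prescribed in $(0,1]$, subject only to elementary necessary conditions. This characterizes the possible pairs of functions $(\chi,\overline\chi)$ with $\overline\chi>-1$. We also show that the limiting $F$-madogram does not determine the mixture coefficient.
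\end{abstract}

\maketitle

\section{Introduction}

Extreme rainfall often appears to be asymptotically dependent (AD) at nearby sites and asymptotically independent (AI) at distant ones. The max-mixture $\max\{aX,(1-a)Y\}$ of a max-stable process $X$ and an AI process $Y$ was introduced in \cite{WT} to describe such data, and was developed in \cite{BGT}. In \cite{AMRV}, Ahmed, Maume-Deschamps, Ribereau and Vial compute its $F$-madogram when $Y$ is inverse max-stable. They use it to estimate the parameters of stationary isotropic models, among them the weight $a$ of the AD part.

One would like to know whether this structure reflects a general property of spatial extremes, and whether $a$ has a meaning outside the model. The classical limit theorem \cite{dHL} does not tell us. It requires convergence of maxima in a space of continuous functions, which forces the tail dependence coefficient $\chi(h)$ to tend to $1$ as $h\to0$. It therefore excludes all AI processes and all max-mixtures with $a<1$. Models whose dependence class changes with distance have instead been built one at a time; see \cite{KH} and the discussion in \cite{HOW}.

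We answer these questions for stationary, isotropic and stochastically continuous processes on $\R^d$, $d\ge2$. If the maxima converge in finite-dimensional distributions, then the limit is a canonical max-mixture $\max\{aX,(1-a)N\}$, where $N$ is white noise (Theorem~\ref{th:types}). The number $a$ is the limiting proportion of exceedances that belong to events of non-vanishing area. The process $X$ is a maximum of storms, with one feature that the usual models lack: given a storm, its values at different sites are independent draws from site-dependent distributions. This description of $X$ holds at all pairs of sites, and at larger configurations provided that each new site avoids a countable set. A condition on three sites decides whether the additional feature is absent (Corollary~\ref{cor:classical}).

We then prove a converse. Each of these representations is the limit of a mixing isotropic process with smooth paths. Its Ledford--Tawn coefficients $\eta$ of all orders can be prescribed in $(0,1]$ at the same time, subject to four elementary necessary conditions (Theorem~\ref{th:real}). This solves the joint realization problem for $\chi$ and $\overline\chi=2\eta-1>-1$ in our setting (Theorem~\ref{th:pair}). It also shows that an associated process for which these limits exist shares its max-stable limit and all its coefficients $\eta$ with a generalized max-mixture (Corollary~\ref{cor:univ}).

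The closest earlier result is due to Mai \cite{Mai}. It splits an exchangeable max-stable sequence into an independent part and a part with conditionally i.i.d.\ spectral variables. Our representation reduces to that one when the storms do not vary in space. Particular spatial models with noise inside the storms appear in \cite{RS,Oe}. For covariances, Crum \cite{Crum,GS} showed that isotropy leaves the nugget effect as the only possible discontinuity, and Theorem~\ref{th:types} may be seen as an analogue for extremes. Excursion sets are used to study extremal dependence in \cite{CDO}. Our way of controlling them, through the Fourier decay of the sphere, comes from \cite{Str,Bou}.

The realization problem for $\chi$ alone is treated in \cite{FSS,EHW}, without requiring stationarity or smooth paths. Stationary processes with a given tail measure are constructed in \cite{DHS,Has}, and mixtures are used in \cite{MR} to generate hidden regular variation for random vectors. We know of no earlier characterization of the functions $\eta$ of a spatial process, or of the pairs $(\chi,\eta)$.

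Section~\ref{se:tools} recalls the dependence measures and introduces the limit models. Section~\ref{se:exc} contains estimates on excursion sets that hold at every threshold. The limit theorem is proved in Section~\ref{se:lim} and its converse in Section~\ref{se:real}. Section~\ref{se:ex} gives consequences for the $F$-madogram and some examples. We conclude in Section~\ref{se:concl}.

\section{Main tools}\label{se:tools}

We fix $d\ge2$. A \emph{motion} is the composition of a translation and a rotation. A process is \emph{isotropic} if its finite-dimensional distributions are invariant under motions, so isotropy includes stationarity. An \textbf{isotropic field} is an isotropic process which is continuous in probability and has unit Fr\'echet margins $F(x)=e^{-1/x}$.

We always take a jointly measurable version of such a field $Z$. The joint laws of its values and of integrals of bounded functions along its paths are determined, through their moments, by the finite-dimensional distributions. They are therefore invariant too. We write $E_t=\{s:Z(s)>t\}$, $B(s,r)$ for a closed ball, $B_r=B(0,r)$, and $|\cdot|$ for both the Euclidean norm and Lebesgue measure. \emph{Mixing} refers to the action of translations, in the sense of ergodic theory.

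\subsection{Dependence measures}
For a finite set $A$ of at least two sites, let
\[
\chi(A)=\lim_{t\to\infty}t\,\bP(A\subset E_t),\qquad
\eta(A)=\lim_{t\to\infty}\frac{-\log t}{\log\bP(A\subset E_t)},
\]
when the limits exist. We say that $\eta(A)$ exists only if the limit lies in $(0,1]$. For two sites at distance $h>0$ we write $\chi(h)$ and $\eta(h)$. The pair is AD if $\chi(h)>0$ and AI if $\chi(h)=0$, and $\overline\chi(h)=2\eta(h)-1$ is the coefficient of \cite{CHT}. The model of Ledford and Tawn \cite{LT} makes the stronger requirement that $\bP(A\subset E_t)$ be regularly varying with index $-1/\eta(A)$.

The coefficients of an isotropic field, when they exist, satisfy the following conditions.
\begin{itemize}
\item[(H1)] $\eta$ is invariant under motions.
\item[(H2)] $\eta(A)\ge\eta(A')$ if $A\subset A'$.
\item[(H3)] For each $k$, $\eta$ is of Baire class one (a pointwise limit of continuous functions) on the set of $k$-tuples of distinct sites.
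\item[(H4)] $\eta(A)=1$ if $\chi(A)>0$.
\end{itemize}
Condition (H3) holds because $\bP(A\subset E_t)$ is continuous in the sites. The other three are immediate.

\subsection{Max-stable and max-mixture models}
Let $Z_1,Z_2,\dots$ be independent copies of $Z$. Our domain of attraction condition is
\begin{equation}\tag{D}
n^{-1}\max_{i\le n}Z_i\longrightarrow M\quad\text{in finite-dimensional distributions.}
\end{equation}
Put $\T=\R^d\times(0,\infty)$ and write $e_i=(s_i,x_i)$ for its points. By \cite[Chapter~5]{Res} and inclusion--exclusion, (D) is equivalent to the existence of all the limits
\begin{equation}\label{eq:Lambda}
\Lambda(e_1,\dots,e_k)=\lim_{t\to\infty}t\,\bP\big(Z(s_i)>tx_i,\ i\le k\big).
\end{equation}
The process $M$ is then simple max-stable, that is, max-stable with margins $F$. Its exponent measures $V_A$ on $[0,\infty)^A\setminus\{0\}$ give the masses $\Lambda$ to upper orthants and are determined by them.

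We call $\Lambda$ the \emph{tail function}. It is Borel and invariant under motions. Replacing one level $x_i$ by $x_i'$ changes it by at most $|1/x_i-1/x_i'|$.

Let $(\xi_j)$ be a Poisson process with intensity $\xi^{-2}d\xi$, and let $W_j$ be independent copies of a process $W\ge0$ with $\bE W(s)=1$. Then $\max_j\xi_jW_j$ is simple max-stable, with tail function $\bE\min_iW(s_i)/x_i$; see \cite{dH}. The $F$-madogram of an isotropic simple max-stable process $X$ is, by \cite{CNP},
\begin{equation}\label{eq:mado}
\nu^F(h)=\tfrac12\bE\big|F(X(s))-F(X(s'))\big|=\frac{1-\chi(h)}{2(3-\chi(h))},\qquad h=|s-s'|.
\end{equation}
Hence $X$ is continuous in probability if and only if $\chi(0+)=1$.

A \textbf{classical max-mixture} is $\max\{aX,(1-a)Y\}$, where $X$ and $Y$ are independent isotropic fields, $X$ is max-stable and $Y$ is AI at all distances. It satisfies (D) with $M=\max\{aX,(1-a)N\}$. Here and below, $N$ is \emph{white noise}: a family of independent unit Fr\'echet variables, independent of everything else.

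\subsection{Storms with a nugget effect}
We describe a storm by the probability $q(s,x)$ that it exceeds the level $x$ at the site $s$, that is, by a Young measure. Let $K$ be the set of $q\in L^\infty(\T)$ with values in $[0,1]$ which are nonincreasing in $x$. With the weak$^*$ topology, $K$ is compact and metrizable. We write $K_0=K\setminus\{0\}$ and $\langle q,f\rangle=\int_\T qf$. Motions act on the variable $s$, and $\xi>0$ acts by $(\xi\cdot q)(s,x)=q(s,x/\xi)$.

We define the point value $q(s,x)$ as the upper limit, as $n\to\infty$, of the averages of $q$ over $B(s,1/n)\times[x,x+x/n]$. By Lebesgue's differentiation theorem, this is a representative of $q$. It is Borel in $(q,s,x)$, it is nonincreasing in $x$, and it commutes with both actions.

A \textbf{storm measure} is a motion invariant Borel measure $\mu$ on $K_0$ such that
\begin{equation}\label{eq:storm}
\int q(0,1)\,d\mu=1,\qquad \int\Psi(\xi\cdot q)\,d\mu=\xi\int\Psi(q)\,d\mu
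\end{equation}
for all $\xi>0$ and all Borel $\Psi\ge0$. Then $\int q(s,x)\,d\mu=1/x$. We put
\[
\Lambda_\mu(e_1,\dots,e_k)=\int q(e_1)\cdots q(e_k)\,d\mu .
\]

\begin{Lem}\label{lem:storm}
Let $\mu$ be a storm measure. Then $\Lambda_\mu$ is continuous on $\T^k$, and there is a random element $Q$ of $K_0$, with rotation invariant law, such that
$\mu=\int_0^\infty\bP(\xi\cdot Q\in\cdot\,)\,\xi^{-2}d\xi$.
\end{Lem}

\begin{proof}
Let $g(s,x)=xe^{-x-|s|}$ and $\ell(q)=\langle q,g\rangle$. The function $\ell$ is continuous, positive and $\mu$-integrable on $K_0$, so $\mu$ is a Radon measure. Translations and scalings act jointly continuously on $K_0$. By \eqref{eq:storm} and the density of $C_c(K_0)$, they act strongly continuously on $L^1(\mu)$. The map $e\mapsto q(e)$ is the orbit of $q(0,1)$ under this action, so it is continuous from $\T$ to $L^1(\mu)$. Since $0\le q\le1$, the first claim follows.

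Let $w$ be the standard Gaussian density on $\R^d$ and
\[
\tau(q)=\Big(\int_\T w(s)q(s,x)x^{-1/2}\,ds\,dx\Big)^2 .
\]
This functional is positive and rotation invariant, and $\tau(\xi\cdot q)=\xi\tau(q)$. The part $x\le1$ of the integral is at most $2$, and the part $x>1$ has $\mu$-integral $2$. Thus $\tau<\infty$ $\mu$-a.e.\ and $\mu(\tau>9)<\infty$. By homogeneity, $m=\mu(\tau>1)\in(0,\infty)$, and in the coordinates $(\tau,\tau^{-1}\cdot q)$ the measure $\mu$ is the product of $m\tau^{-2}d\tau$ and a probability law. Take $Q=m\cdot Q'$, where $Q'$ has this law.
\end{proof}

Let $Q^{\leftarrow}(s,u)=\sup\{x>0:Q(s,x)>u\}$, with $\sup\emptyset=0$. Take i.i.d.\ uniform variables $(U_s)_{s\in\R^d}$ independent of $Q$, and set
\begin{equation}\label{eq:Xmu}
W(s)=Q^{\leftarrow}(s,U_s),\qquad X_\mu=\max_j\xi_jW_j .
\end{equation}
At distinct sites,
\[
\bE\min_i\frac{W(s_i)}{x_i}=\int_0^\infty\bE\prod_iQ(s_i,ux_i)\,du=\Lambda_\mu(e_1,\dots,e_k).
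\]
So $X_\mu$ is an isotropic simple max-stable process, with tail function $\Lambda_\mu$ at distinct sites.

We call $\mu$ \emph{plain} if $q(0,1)\in\{0,1\}$ $\mu$-a.e. The variables $U_s$ then play no role. For $X_\mu$ we have $\chi(0+)=\int q(0,1)^2d\mu$, so $X_\mu$ is continuous in probability exactly when $\mu$ is plain.

\section{Excursion sets of an isotropic field}\label{se:exc}

The next proposition needs no domain of attraction condition. Part (b) says that an event of small area is unlikely to hit two given sites. Part (c) is a form of our limit theorem at a finite threshold: randomly placed sites see an excursion set only through its local density.

\begin{Pro}\label{pro:exc}
Let $Z$ be an isotropic field, $S$ an interval, $E=\{s:Z(s)\in S\}$ and $p=\bP(0\in E)$. For $|s-s'|=h>0$, let $C_S(h)=\bP(s,s'\in E)$. There is a constant $c$, depending only on $d$, with the following properties.
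\begin{itemize}
\item[(a)] For $0<h<h'$, $\ |C_S(h')-C_S(h)|\le cp\sqrt{(h'-h)/h}$.
\item[(b)] For $\eps>0$,
\[
\bP\big(s,s'\in E,\ |E\cap B(s,3h)|\le\eps h^d\big)\le cp\,\eps^{(d-1)/(d+1)} .
\]
\item[(c)] Let $v(s)=|E\cap B(s,\delta)|/|B_\delta|$ and $k\ge2$. The average over $B_R^k$ of
\[
\big|\bP(s_1,\dots,s_k\in E)-\bE\,v(s_1)\cdots v(s_k)\big|
\]
is at most $ckp\,(\delta/R)^{1/4}$.
\end{itemize}
\end{Pro}

\begin{proof}
Let $\sigma$ be the uniform probability on the unit sphere, and write $\hat\sigma(\zeta)=\Omega(|\zeta|)$. The usual Bessel estimates give
\[
|\Omega(u)|+|\Omega'(u)|\le c\min\{1,u^{-(d-1)/2}\}\le cu^{-1/2}.
\]
The process $\one_E$ is isotropic and mean-square continuous. By Bochner's theorem, $C_S(h)=\int\Omega(hr)\,\Sigma(dr)$ for a measure $\Sigma$ on $[0,\infty)$ of mass $p$.

(a) For $r>0$,
\[
|\Omega(h'r)-\Omega(hr)|\le c(hr)^{-1/2}\min\{2,(h'-h)r\}\le c\sqrt{2(h'-h)/h}.
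\]
It remains to integrate against $\Sigma$.

(b) We first prove that every Borel set $E'$ of finite measure satisfies
\begin{equation}\label{eq:sphere}
\int\one_{E'}\,(\sigma*\one_{E'})\le c\,|E'|^{1+(d-1)/(d+1)},
\end{equation}
which is a special case of the estimate of \cite{Str}. Let $\varphi$ be a Schwartz function with $\hat\varphi=1$ on $B_1$, and let $\varphi_\delta=\delta^{-d}\varphi(\cdot/\delta)$. Since $\sigma(B(z,r))\le cr^{d-1}$, we have $\|\sigma*\varphi_\delta\|_\infty\le c/\delta$. The Fourier transform of $\sigma-\sigma*\varphi_\delta$ vanishes on $B_{1/\delta}$, so it is bounded by $c\delta^{(d-1)/2}$. By Plancherel's formula, the left side of \eqref{eq:sphere} is at most $c|E'|^2/\delta+c\delta^{(d-1)/2}|E'|$. The choice $\delta=|E'|^{2/(d+1)}$ gives \eqref{eq:sphere}.

By scaling we may assume $h=1$. The probability in (b) is unchanged if we average it over $s\in B_1$ and $s'=s+u$, with $u$ distributed as $\sigma$. For such sites, $s,s'\in B_2\subset B(s,3)$. With $E'=E\cap B_2$, the probability is therefore at most
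\[
\frac1{|B_1|}\,\bE\Big[\one\{|E'|\le\eps\}\int\one_{E'}\,(\sigma*\one_{E'})\Big]\le c\,\eps^{(d-1)/(d+1)}\,\bE|E'|,
\]
and $\bE|E'|=p|B_2|$.

(c) Let $D=\one_E-v$, and let $b(|\zeta|)$ be the Fourier transform of the uniform law on $B_1$. As $(1-b(u))^2\le cu^{1/2}$, we have for $|s-s'|=h$
\[
|\bE D(s)D(s')|=\Big|\int\Omega(hr)\,(1-b(\delta r))^2\,\Sigma(dr)\Big|\le cp\,(\delta/h)^{1/2}.
\]
The difference to be estimated is $\sum_j\bE[D(s_j)P_j]$, where $P_j=\prod_{i<j}\one_E(s_i)\prod_{i>j}v(s_i)$. Since $k\ge2$, $\bE P_j^2\le p$. Fix the sites other than $s_j$, and let $\epsilon(s)$ be the sign of $\bE[D(s)P_j]$. By the Cauchy--Schwarz inequality,
\[
\frac1{|B_R|}\int_{B_R}|\bE D(s)P_j|\,ds
=\bE\Big[\frac{P_j}{|B_R|}\int_{B_R}\epsilon D\Big]
\le\sqrt p\,\big(cp\,(\delta/R)^{1/2}\big)^{1/2}.
\]
Summing over $j$ completes the proof.
\end{proof}

\section{Limits of maxima}\label{se:lim}

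\subsection{The canonical max-mixture}
In the next statement $a\mu$ is the zero measure when $a=0$, and (ii) is then void.

\begin{Th}\label{th:types}
Let $Z$ be an isotropic field on $\R^d$, $d\ge2$, which satisfies \textup{(D)}. There exist $a\in[0,1]$ and, if $a>0$, a storm measure $\mu$ and an isotropic simple max-stable process $X$, with the following properties.
\begin{itemize}
\item[(i)] $M$ has the same finite-dimensional distributions as $\max\{aX,(1-a)N\}$.
\item[(ii)] To each finite set $A$ corresponds a countable set $\Delta(A)\supset A$, such that $X$ and $X_\mu$ have the same law at $(s_1,\dots,s_k)$ whenever
\begin{equation}\label{eq:generic}
s_j\notin\Delta(\{s_1,\dots,s_{j-1}\}),\qquad j=1,\dots,k.
\end{equation}
In particular, the laws agree at almost every configuration. Condition \eqref{eq:generic} holds for all pairs of distinct sites, and for all affinely independent families of at most $d$ sites.
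\item[(iii)] For every $r>0$,
\[
a=\lim_{\eps\to0}\ \liminf_{t\to\infty}\ \bP\big(|E_t\cap B_r|>\eps\ \big|\ Z(0)>t\big),
\]
and the same holds with $\limsup$.
\item[(iv)] For every bounded Borel set $B$,
\[
t\,\bP(|E_t\cap B|>v)\longrightarrow a\mu\Big(\int_Bq(s,1)\,ds>v\Big)
\]
at each $v>0$ where the right side is continuous.
\end{itemize}
The pair $(a,\mu)$ is uniquely determined by \textup{(i)} and \textup{(ii)}.
\end{Th}

\begin{remark}
We call $a$ the \emph{mixture coefficient} of $Z$. If the finite-dimensional laws of $M$ depend continuously on distinct sites, then $X$ and $X_\mu$ agree at all configurations, by Lemma~\ref{lem:storm}. In general the exception in (ii) cannot be removed; see Section~\ref{se:sharp}.
\end{remark}

\begin{proof}
\emph{Step 1: construction of $a$ and $\mu$.}
Let $q_t(s,x)=\one\{Z(s)>tx\}$, which is a random element of $K_0$, and let $\mu_t=t\,\bP(q_t\in\cdot\,)$. Take $g$ and $\ell$ as in the proof of Lemma~\ref{lem:storm}. Call $f$ a test function if $f/g$ is bounded. For test functions $f\ge0$,
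\begin{equation}\label{eq:first}
\int\langle q,f\rangle\,d\mu_t\le\int_\T\frac{f(s,x)}x\,ds\,dx .
\end{equation}
For test functions $f_1,\dots,f_k$, dominated convergence gives
\begin{equation}\label{eq:moments}
\int\prod_{i\le k}\langle q,f_i\rangle\,d\mu_t\longrightarrow\int_{\T^k}\Lambda(e_1,\dots,e_k)\prod_{i\le k}f_i(e_i)\,de_i .
\end{equation}
Polynomials in the functionals $\langle q,f\rangle$ are dense in $C(K)$, by the Stone--Weierstrass theorem. Hence the finite measures $\ell^2\mu_t$ converge weakly on $K$ to a measure $\beta$. By \eqref{eq:first}, $\beta(\ell<\eps)=O(\eps)$, so $\beta$ has no atom at $0$. Put $\mu_\infty=\ell^{-2}\beta$ on $K_0$. Then
\begin{equation}\label{eq:vague}
\int\Psi\,d\mu_t\to\int\Psi\,d\mu_\infty\quad\text{for all $\Psi\in C(K_0)$ with $\Psi/\ell^2$ bounded.}
\end{equation}
In particular $\mu_t\to\mu_\infty$ vaguely.

The measure $\mu_\infty$ is motion invariant. It has the homogeneity in \eqref{eq:storm}, because $\xi\cdot q_t=q_{t/\xi}$. With $a=\int q(0,1)\,d\mu_\infty$, we thus have $\int q(s,x)\,d\mu_\infty=a/x$. Inequality \eqref{eq:first} passes to vague limits, so $a\le1$. If $a=0$ then $\mu_\infty=0$. Otherwise $\mu=\mu_\infty/a$ is a storm measure.

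Write $\Lambda^*=a\Lambda_\mu$. For $k\ge2$, \eqref{eq:vague} applies to the products in \eqref{eq:moments}, so $\Lambda=\Lambda^*$ a.e.\ on $\T^k$. Both functions are continuous in the levels. Therefore
\begin{equation}\label{eq:ae}
\Lambda=\Lambda^*\quad\text{for almost all $(s_1,\dots,s_k)$ and all levels, if $k\ge2$.}
\end{equation}

\emph{Step 2: all pairs.}
Some motion exchanges any two given sites. Hence, for $x\le y$ and $h=|s-s'|>0$,
\[
2\,\bP(Z(s)>tx,\ Z(s')>ty)=C_{(tx,\infty)}(h)+C_{(ty,\infty)}(h)-C_{(tx,ty]}(h).
\]
Multiply by $t$ and apply Proposition~\ref{pro:exc}(a). This shows that $\Lambda((s,x),(s',y))$ is continuous in $h>0$. With \eqref{eq:ae} we obtain
\begin{equation}\label{eq:pairs}
\Lambda(e,e')=\Lambda^*(e,e')\quad\text{whenever $s\ne s'$.}
\end{equation}

\emph{Step 3: larger configurations.}
For $e=(s,x)$, let $I_e$ be the family of random variables $(\one\{Z(s)>tx\})_{t>0}$. Let $I_e^\delta$ be the average of $I_{(s',x)}$ over $s'\in B(s,\delta)$. Consider the linear combinations of nonempty products of these families. For two such combinations, the limit
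\[
(P,P')=\lim_{t\to\infty}t\,\bE[P_tP'_t]
\]
exists, by \eqref{eq:Lambda} and dominated convergence. It is a semi-inner product. Let $\mathcal H$ be the resulting Hilbert space.

By \eqref{eq:pairs}, $(I^\delta_e,I^{\delta'}_{e'})$ and $(I_e,I^{\delta'}_{e'})$ are averages of the continuous function $\Lambda^*$ near $(e,e')$. So $I^\delta_e$ has a limit $J_e$ in $\mathcal H$ as $\delta\to0$, and
\[
(J_e,J_{e'})=(I_e,J_{e'})=\Lambda^*(e,e')\qquad\text{for all $e,e'$.}
\]
In particular $e\mapsto J_e$ is continuous. Put $D_e=I_e-J_e$. Then $(D_e,D_{e'})=\Lambda(e,e')-\Lambda^*(e,e')$. By \eqref{eq:pairs}, the closed spaces $\mathcal D_s$ spanned by $\{D_{(s,x)}:x>0\}$ are mutually orthogonal.

For factors with values in $[0,1]$ we have $\|\prod P_i-\prod P_i'\|\le\sum\|P_i-P_i'\|$. Products of factors $I_e$ and $J_e$ can therefore be defined in $\mathcal H$ by letting $\delta\to0$. They are continuous in the arguments of the $J$ factors and in the levels of the $I$ factors. For a finite set $A$, let $\mathcal H_A$ be the closed span of the nonempty products whose $I$ factors have their sites in $A$. This space is separable. Define
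\[
\Delta(A)=A\cup\{s:\ \mathcal D_s\text{ is not orthogonal to }\mathcal H_A\}.
\]
By Bessel's inequality, each vector is orthogonal to all but countably many $\mathcal D_s$. So $\Delta(A)$ is countable.

The set $\Delta(A)$ increases with $A$, and it is invariant under the motions which fix $A$ pointwise. Suppose that $A$ is empty or that its affine hull has dimension at most $d-2$. Every point outside the hull then has an uncountable orbit under these motions, so $\Delta(A)$ lies in the hull. This gives the last sentence of (ii).

Now assume \eqref{eq:generic}, with $k\ge2$. For $0\le j\le k$, let
\[
L_j=\lim_{\delta\to0}\lim_{t\to\infty}t\,\bE\Big[\prod_{i\le j}I_{e_i}\prod_{i>j}I^\delta_{e_i}\Big].
\]
For $j\ge1$, put $P_j=\prod_{i<j}I_{e_i}\prod_{i>j}J_{e_i}\in\mathcal H_{\{s_1,\dots,s_{j-1}\}}$. Then $L_j=(I_{e_j},P_j)$ and $L_{j-1}=(J_{e_j},P_j)$, so that $L_j-L_{j-1}=(D_{e_j},P_j)=0$. Moreover $L_k=\Lambda(e_1,\dots,e_k)$, while $L_0=\Lambda^*(e_1,\dots,e_k)$ by \eqref{eq:ae} and continuity. Thus $\Lambda=\Lambda^*$ at this configuration. The same holds for all its subfamilies of at least two sites, since they also satisfy \eqref{eq:generic}.

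\emph{Step 4: areas.}
We claim that, for $0<y\le1$ and $r,\eps>0$,
\begin{equation}\label{eq:upper}
\limsup_{t\to\infty}t\,\bP\big(0\in E_t,\ |E_{ty}\cap B_r|>\eps\big)\le a .
\end{equation}
Fix $\gamma\in(0,1)$. Let $f$ be the uniform probability density on $B_1\times[\gamma,1]$, and let $f'$ be $2/y$ times the indicator of $B_{r+1}\times[y/2,y]$. Move the origin to $s$ and average over $s\in B_1$. The quantity in \eqref{eq:upper} is then seen to be at most
\[
t\,\bE\Big[\frac{|E_t\cap B_1|}{|B_1|}\one\{|E_{ty}\cap B_{r+1}|>\eps\}\Big]
\le\int\langle q,f\rangle\one\{\langle q,f'\rangle\ge\eps\}\,d\mu_t .
\]
The last integrand is upper semicontinuous, with compact support in $K_0$. The upper limit is therefore at most $\int\langle q,f\rangle\,d\mu_\infty\le a/\gamma$. Letting $\gamma\to1$ proves \eqref{eq:upper}.

For a lower bound, average over $s\in B_{r/2}$ instead, and let $f$ be the uniform probability density on $B_{r/2}\times[1,1/\gamma]$. Then
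\[
t\,\bP\big(0\in E_t,\ |E_t\cap B_r|>\eps\big)\ge\int\langle q,f\rangle\one\{\langle q,f\rangle>\eps/|B_{r/2}|\}\,d\mu_t .
\]
This integrand is lower semicontinuous. Letting $t\to\infty$ and then $\eps\to0$ gives the lower bound $\int\langle q,f\rangle\,d\mu_\infty\ge a\gamma$. Since $t\,\bP(Z(0)>t)\to1$, (iii) follows.

For $k\ge2$, \eqref{eq:ae} gives $t\,\bE|E_t\cap B|^k\to a\int(\int_Bq(s,1)\,ds)^kd\mu$. The finite measures $v^2\,t\,\bP(|E_t\cap B|\in dv)$ on $[0,|B|]$ thus have convergent moments, and so they converge weakly. This proves (iv).

\emph{Step 5: the white noise factor.}
Let $A$ be a finite set of at least two sites, $s\in A$, $r=3\operatorname{diam}A$ and $0<y\le1$. For $s'\in A\setminus\{s\}$, Proposition~\ref{pro:exc}(b) applied to $E_{ty}$ gives
\[
t\,\bP\big(s\in E_t,\ s'\in E_{ty},\ |E_{ty}\cap B(s,r)|\le\eps\big)\le c_A\,y^{-1}\eps^{(d-1)/(d+1)}.
\]
Combine this with \eqref{eq:upper}, and let $t\to\infty$ and then $\eps\to0$. We obtain
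\[
V_A\big(w_s>1,\ w_{s'}\le y\text{ for all }s'\ne s\big)\ge1-a .
\]
Now let $y\to0$. By homogeneity, $V_A$ dominates $(1-a)w^{-2}dw$ on each coordinate axis. If $V_A^N$ is the exponent measure of $N$, then the measures $V_A-(1-a)V_A^N$ are nonnegative. They are also consistent, homogeneous and motion invariant, and their marginal tails are $a/x$.

If $a=0$, they vanish. If $a>0$, we divide them by $a$, and Kolmogorov's theorem provides a process $X$ with these exponent measures. This proves (i). At two or more distinct sites the tail function of $X$ is $\Lambda/a$, so Step~3 proves (ii).

Finally, let $(a,\mu)$ be any pair which satisfies (i) and (ii). The set where $\Lambda\ne a\Lambda_\mu$ is Borel. Integrating successively in $s_k,\dots,s_1$ shows that it is null for $k\ge2$. So $\Lambda$ determines all the polynomial moments of $\ell^2a\mu$. It therefore determines $a\mu$, and also $a=\int q(0,1)\,d(a\mu)$.
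\end{proof}

\subsection{When a classical max-mixture is enough}

\begin{Cor}\label{cor:classical}
Under the assumptions of Theorem~\ref{th:types}, $\chi$ is continuous on $(0,\infty)$ and $\chi(0+)\le a$. Moreover, $a$ is the smallest $a'$ such that $M$ is distributed as $\max\{a'X',(1-a')N\}$ for some simple max-stable process $X'$. The following conditions are equivalent:
\begin{enumerate}
\item $M$ is the limit of a classical max-mixture;
\item $\chi(\{s_1,s_2\})-\chi(\{s_1,s_2,s_3\})\to0$ when three distinct sites tend to $0$;
\item $a=0$ or $\mu$ is plain;
\item $\chi(0+)=a$.
\end{enumerate}
\end{Cor}

\begin{proof}
Write $q_0=q(0,1)$. Continuity of $\chi$ follows from \eqref{eq:pairs}. If $k\ge2$ sites tend to $0$ while satisfying \eqref{eq:generic}, their coefficient $\chi$ tends to $a\int q_0^k\,d\mu$. Hence $\chi(0+)=a\int q_0^2\,d\mu\le a$, and (3) is equivalent to (4).

Suppose that $M$ contains white noise with weight $1-a'$. Then
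\[
V_A\big(w_{s_1}>1,\ w_{s_i}\le1\text{ for }2\le i\le k\big)\ge1-a' .
\]
Along the same configurations, the left side tends to $1-a+a\int q_0(1-q_0)^{k-1}d\mu$. Letting $k\to\infty$ gives $a'\ge a$.

Under (1), the difference in (2) is at most $1-\chi_{X'}(|s_1-s_3|)$, where $X'$ is the max-stable part of the classical max-mixture. This tends to $0$. Condition (2) gives $a\int q_0^2(1-q_0)\,d\mu=0$, which is (3).

Assume (3). If $a>0$, then $X$ has the bivariate laws of $X_\mu$ and is therefore continuous in probability. In all cases, (1) follows by taking any AI isotropic field for $Y$.
\end{proof}

\section{Processes with prescribed extremes}\label{se:real}

\subsection{The converse theorem}

\begin{Th}\label{th:real}
Let $a\in[0,1]$, let $\mu$ be a storm measure, and let $M=\max\{aX_\mu,(1-a)N\}$. Let $\eta$ be a function with values in $(0,1]$, defined on the finite sets of at least two sites. Assume \textup{(H1)--(H4)}, where $\chi$ is the coefficient of $M$. Then there is a mixing isotropic field $Z$ with $C^\infty$ paths such that:
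\begin{itemize}
\item[(i)] $Z$ satisfies \textup{(D)} with limit $M$;
\item[(ii)] for every $A$, the function $t\mapsto\bP(A\subset E_t)$ is regularly varying with index $-1/\eta(A)$.
\end{itemize}
\end{Th}

The field is built by scattering patches in space, with a thinning of Mat\'ern type to keep them apart. A \emph{patch} is a pair $(\phi,R)$, where $R\ge1$ and $\phi\in L^1(\R^d)$ vanishes outside $B_R$ and satisfies $0\le\phi\le e^R$. Given a measure $\lambda$ on patches, sites $s_1,\dots,s_k$ and thresholds $\mathbf t=(t_1,\dots,t_k)$, put
\[
G(\mathbf t)=\int\big|\{z:\ \phi(s_i-z)>t_i,\ i\le k\}\big|\,d\lambda .
\]
We also fix a centred isotropic Gaussian process $\Gamma$ with unit variance and smooth paths, whose covariance vanishes beyond distance $1$.

\begin{Lem}\label{lem:patch}
Let $\lambda$ be rotation invariant, with $\int R^d\,d\lambda<\infty$. There is a mixing isotropic process $\tilde Z$ with positive $C^\infty$ paths, whose marginal distribution function is $C^\infty$ and positive on $(0,\infty)$, with the following property. For fixed sites, as $t=\min_it_i\to\infty$,
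\[
(1-o(1))\,G(\mathbf t+2)-O(e^{-t})\le\bP\big(\tilde Z(s_i)>t_i,\ i\le k\big)\le G(\mathbf t-2)+O(e^{-t}).
\]
\end{Lem}

\begin{proof}
Let $\phi^*$ be the convolution of $\phi$ with a standard radial mollifier of radius $1/n$, where $n$ is the least integer for which $\|\phi^*-\phi\|_1\le\exp(-e^R)$. Then $\phi^*$ is smooth, bounded by $e^R$ and supported in $B_{2R}$. Define $G^*$ like $G$, with $\phi^*$ in place of $\phi$. Only patches with $e^R>t-1$ contribute to $G^*(\mathbf t)$ or $G(\mathbf t\pm1)$. For these, the set $\{|\phi^*-\phi|>1\}$ has measure at most $e^{1-t}$. Since $\lambda$ is finite,
\[
G(\mathbf t+1)-O(e^{-t})\le G^*(\mathbf t)\le G(\mathbf t-1)+O(e^{-t}).
\]

Take a Poisson process $(z_j,\phi_j,R_j)$ with intensity $dz\,d\lambda$. Delete the point $j$ if some other point $l$ has $R_l\ge R_j$ and $|z_l-z_j|\le5R_l$. A point with radius $R$ survives with probability
\[
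\pi(R)=\exp\Big(-\int_{R'\ge R}|B_{5R'}|\,d\lambda\Big),
\]
which increases to $1$. Let $S$ be the sum of $\phi_j^*(\cdot-z_j)$ over the survivors. The moment condition makes this sum locally finite and gives $\bP(S(0)=0)>0$.

The supports of two survivors are at distance more than $\max\{R_j,R_l\}$, and a patch which exceeds $t$ has $R>\log t$. So, when $\log t$ exceeds the diameter of the set of sites, the event $\{S(s_i)>t_i,\ i\le k\}$ can only be produced by a single patch. By Mecke's formula, its probability lies between $\pi(\log t)G^*(\mathbf t)$ and $G^*(\mathbf t)$.

Put $\tilde Z=S+(1+e^{-\Gamma})^{-1}$, with $\Gamma$ independent of $S$. The added term lies in $(0,1)$. Its density is smooth on $\R$ and positive on $(0,1)$, which gives the claims on the margins. Finally, $\tilde Z$ is mixing because it is a translation equivariant function of two independent mixing processes.
\end{proof}

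\begin{proof}[Proof of Theorem~\ref{th:real}]
Let $\Lambda$ be the tail function of $M$. We construct a measure $\lambda_1$ which produces $\Lambda$, and a measure $\lambda_2$ which produces $\eta$. We write $G_1$ and $G_2$ for the corresponding functions $G$. Throughout, the sites are fixed and distinct.

\emph{Step 1: approximation by moving maxima.}
Take $Q$ and $W$ as in \eqref{eq:Xmu}, with $\Gamma$ independent of $Q$. Let $\Phi$ be the standard normal distribution function, and put
\[
W_m(s)=Q^{\leftarrow}\big(s,\Phi(\Gamma(ms))\big).
\]
This process is measurable and rotation invariant. It has the law of $W$ at any sites whose mutual distances exceed $1/m$. Choose $b_m\ge1$ such that the average of $\bE(W(s)-b_m)_+$ over $B_m$ is at most $1/m$. Define the finite measure
\[
\sigma_m=\frac a{|B_m|}\,\mathrm{Law}\big(\min\{W_m,b_m\}\one_{B_m}\big)+\frac{1-a}{|B_{1/m}|}\,\delta_{\one_{B_{1/m}}}
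\]
on $L^1(\R^d)$, and let
\[
\Lambda_m(e_1,\dots,e_k)=\iint\min_i\frac{f(s_i-z)}{x_i}\,dz\,\sigma_m(df).
\]
For $k=1$ we have $\Lambda_m\to1/x_1$.

For $k\ge2$ and $m$ large, the second part of $\sigma_m$ contributes nothing. In the first part, the set of $z$ for which all $s_i-z$ lie in $B_m$ has measure $(1-o(1))|B_m|$. For each such $z$, the expectation without truncation is $\Lambda_\mu(e_1,\dots,e_k)$. The truncation costs at most $\sum_i1/(mx_i)$. Hence
\begin{equation}\label{eq:Lm}
\Lambda_m\to\Lambda,\qquad\text{and}\qquad\Lambda_m\le\Lambda\ \text{ for $m$ large.}
\end{equation}

\emph{Step 2: passing slowly from $\sigma_m$ to $\sigma_{m+1}$.}
Let $C_m$ be larger than $m$, $b_m$, $\|\sigma_m\|$ and $\|\sigma_m\|\,|B_m|$, where $\|\sigma_m\|$ is the total mass. Choose $(T_m)_{m\ge0}$ with
\[
\log T_{m-1}\ge2^mC_m^3,\qquad T_m\ge T_{m-1}^2\qquad(m\ge1).
\]
Let $\psi_m(\xi)$ be the tent function of $\log\xi$ which equals $1$ at $T_m$ and vanishes outside $[T_{m-1},T_{m+1}]$. Its Lipschitz constant in $\log\xi$ is at most $2^{-m}C_m^{-3}$, and $\sum_{m\ge1}\psi_m=1$ on $[T_1,\infty)$.

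Let $\lambda_1$ be the image of $\sum_m\psi_m(\xi)\xi^{-2}d\xi\,\sigma_m(df)$ under $(\xi,f)\mapsto(\xi f,2\log\xi)$. On the support of $\psi_m$ we have $\log\xi\ge C_m$. So these pairs are patches, and
\[
\int R^d\,d\lambda_1\le\int_1^\infty(2\log\xi)^{d+1}\xi^{-2}d\xi<\infty .
\]
Write $\mathbf x=(x_1,\dots,x_k)$. The substitution $u=t/\xi$ gives
\[
t\,G_1(t\mathbf x)=\sum_m\iint\Big(\int_0^{\min_if(s_i-z)/x_i}\psi_m(t/u)\,du\Big)\,dz\,\sigma_m(df).
\]
Replacing $\psi_m(t/u)$ by $\psi_m(t)$ changes the $m$th term by at most
\[
2^{-m}C_m^{-2}\int_0^{C_m/x_1}|\log u|\,du\le2^{-m}(1+x_1^{-2}).
\]
For fixed $m$, the change is zero when $t$ is large. By dominated convergence and \eqref{eq:Lm},
\begin{equation}\label{eq:G1}
t\,G_1(t\mathbf x)=\sum_m\psi_m(t)\Lambda_m+o(1)\longrightarrow\Lambda(e_1,\dots,e_k).
\end{equation}
If the set $A$ of sites has $\chi(A)=0$, then $\Lambda_m=0$ at unit levels for all large $m$. The remaining indices produce uniformly bounded patches. Thus
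\begin{equation}\label{eq:G1zero}
\chi(A)=0\quad\Longrightarrow\quad G_1(t,\dots,t)=0\ \text{ for $t$ large.}
\end{equation}

\emph{Step 3: patches made of several small balls.}
Put $\kappa=1/\eta$. By (H3), for each $k$ there are continuous functions $\eta_m\to\eta$ on the $k$-tuples of distinct sites. We truncate $\eta_m$ to $[1/m,1]$, evaluate it after centring the tuple at its barycentre, and average it over rotations and permutations. By (H1) and dominated convergence, we still have $\eta_m\to\eta$. Define
\[
\kappa_m(A)=\max\{1/\eta_m(A'):\ A'\subset A,\ \#A'\ge2\}.
\]
This function is at least $1$, motion invariant, continuous for each cardinality, and nondecreasing in $A$. By (H2), $\kappa_m\to\kappa$ pointwise.

For $m\ge2$, let $\mathcal C_m$ be the set of tuples $\mathbf v=(v_1,\dots,v_k)$ of points of $B_m$, with $2\le k\le m$ and mutual distances at least $1/m$. By compactness there is $\delta_m\in(0,1/(4m))$ such that moving each point of any $\mathbf v\in\mathcal C_m$ by at most $\delta_m$ changes $\kappa_m$ by at most $1/m$.

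A \emph{type} is a pair $\theta=(m,\mathbf v)$ with $\mathbf v\in\mathcal C_m$, and we put $S_\theta=\bigcup_iB(v_i,\delta_m)$. Let $\omega$ be the measure on types which is $w_m$ times Lebesgue measure on $\mathcal C_m$, where $w_m>0$ is chosen to give this set the mass $2^{-m}$. Put $p_m=w_m|B_{\delta_m/2}|^{m+1}$, and choose positive numbers $y_m\uparrow\infty$ with $y_{m-1}\ge m|\log p_m|$.

A type $\theta$ receives a random height $H\ge0$ with
\[
\bP(H>y)=e^{-y\alpha_\theta(y)},\qquad\alpha_\theta(y)=\kappa_m(\mathbf v)+\frac1m\log_+\frac y{y_m}.
\]
Let $\lambda_2$ be the resulting measure on the patches $(e^H\one_{S_\theta},\,m+1+H)$. It is rotation invariant. It satisfies $\int R^d\,d\lambda_2<\infty$, because $\bP(H>y)\le e^{-y}$.

For a nonempty set $A$ of sites, the measure
$\omega_A(d\theta)=|\{z:A-z\subset S_\theta\}|\,\omega(d\theta)$
is finite, and
\[
g_A(y):=G_2(e^y,\dots,e^y)=\int e^{-y\alpha_\theta(y)}\,\omega_A(d\theta).
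\]
Since $1\le\alpha_\theta(y)\to\infty$ for each $\theta$, dominated convergence gives
\begin{equation}\label{eq:G2small}
e^yg_A(y)\to0 .
\end{equation}

\emph{Step 4: regular variation.}
Let $A=\{s_1,\dots,s_k\}$ with $k\ge2$. For $m$ large, every $k$-tuple $\mathbf v$ with $|v_i-s_i|\le\delta_m/2$ for all $i$ belongs to $\mathcal C_m$. It satisfies $A-z\subset S_\theta$ for $|z|\le\delta_m/2$. These types have $\omega_A$-mass at least $p_m$. So, for $y\in[y_{m-1},y_m]$,
\begin{equation}\label{eq:glow}
g_A(y)\ge p_m\,e^{-y(\kappa_m(A)+1/m)}\ge e^{-y(\kappa_m(A)+2/m)}=e^{-y(\kappa(A)+o(1))}.
\end{equation}

Conversely, suppose that $A-z\subset S_\theta$ and that $m$ is large. Distinct sites then lie in distinct balls, so a subtuple of $\mathbf v$ is within $\delta_m$ of $A-z$. Hence $\kappa_m(\mathbf v)\ge\kappa_m(A)-1/m$. For each fixed $m$, $\alpha_\theta(y)\to\infty$ uniformly in $\mathbf v$. It follows that, for any $\eps>0$ and all large $y$,
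\[
\alpha_\theta(y)\ge\kappa(A)-\eps\qquad\omega_A\text{-a.e.}
\]

Fix $u>0$. The types with $\alpha_\theta(y)>\kappa(A)+\eps$ contribute $O(e^{-y(\kappa(A)+\eps)})$ to both $g_A(y)$ and $g_A(y+u)$. By \eqref{eq:glow}, this is $o(g_A(y))$. For the other types, the index $m$ tends to infinity uniformly with $y$, and for $y\ge u$,
\[
0\le(y+u)\alpha_\theta(y+u)-y\alpha_\theta(y)-u\alpha_\theta(y)\le\frac{2u}m .
\]
So every limit point of $g_A(y+u)/g_A(y)$ lies between $e^{-u(\kappa(A)+\eps)}$ and $e^{-u(\kappa(A)-\eps)}$. Since $\eps$ is arbitrary, $G_2(t,\dots,t)$ is regularly varying with index $-\kappa(A)$.

\emph{Step 5: conclusion.}
Apply Lemma~\ref{lem:patch} to $\lambda_1+\lambda_2$. By \eqref{eq:G1}, \eqref{eq:G2small} and the continuity of $\Lambda$ in the levels, $\tilde Z$ satisfies \eqref{eq:Lambda}.

If $\chi(A)>0$, its joint tail on $A$ is equivalent to $\chi(A)/t$, and $\eta(A)=1$ by (H4). If $\chi(A)=0$, its joint tail is equivalent to $G_2(t,\dots,t)$, by \eqref{eq:G1zero} and Step~4.

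Let $\tilde F$ be the marginal distribution function of $\tilde Z$, and put $Z=-1/\log\tilde F(\tilde Z)$. This field has smooth paths and unit Fr\'echet margins. The transformation is nondecreasing and equivalent to the identity at infinity, so it preserves all these asymptotics.
\end{proof}

\subsection{The possible pairs of dependence measures}
A \emph{tail dependence matrix} is a matrix $(\bE\min\{W_i,W_j\})_{i,j\le n}$, where $W_i\ge0$ and $\bE W_i=1$. By \cite[Theorem~10]{FSS}, these are exactly the matrices of pairwise coefficients $\chi$ of random vectors with identical margins. They are positive semidefinite, and for each $n$ they form a polytope.

\begin{Th}\label{th:pair}
Let $d\ge2$, $\chi:(0,\infty)\to[0,1]$ and $\eta:(0,\infty)\to(0,1]$, and set $\chi(0)=1$. The following conditions are equivalent.
\begin{enumerate}
\item $\chi$ and $\eta$ are the pairwise coefficients of an isotropic field on $\R^d$.
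\item They are the pairwise coefficients of a mixing isotropic field with $C^\infty$ paths, which satisfies \textup{(D)} and has regularly varying joint tails.
\item The function $\chi$ is Borel, and $(\chi(|s_i-s_j|))_{i,j\le n}$ is a tail dependence matrix for all $n$ and all $s_1,\dots,s_n\in\R^d$. The function $\eta$ is of Baire class one and equals $1$ wherever $\chi>0$.
\end{enumerate}
The functions $\chi$ which occur are exactly those of the form
\begin{equation}\label{eq:chi}
\chi(|s|)=a\int q(0,1)\,q(s,1)\,d\mu,\qquad s\ne0,
\end{equation}
with $a\in[0,1]$ and $\mu$ a storm measure.
\end{Th}

\begin{proof}
Clearly (2) implies (1). Condition (1) implies (3), since both functions are pointwise limits of continuous ones. Assume (3). Crum's theorem \cite{Crum,GS} states that a measurable radial positive definite function on $\R^d$, $d\ge2$, is continuous except possibly at $0$. So $\chi$ is continuous on $(0,\infty)$.

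Choose variables $W_v$, $v\in m^{-1}\mathbb Z^d\cap B_m$, which realize the matrix $(\chi(|v-v'|))$. Let $f$ be the function $\sum_vW_v\one_{v+[0,1/m)^d}$, composed with an independent uniform rotation. Let $\sigma_m$ be the law of $f$ divided by the total volume of the cubes. The image of $\xi^{-2}d\xi\,dz\,\sigma_m(df)$ under $q(s,x)=\one\{\xi f(s-z)>x\}$, restricted to $K_0$, is a storm measure $\mu_m$.

For $s\ne0$, the number $\Lambda_{\mu_m}((0,1),(s,1))$ is $1-o(1)$ times an average of values of $\chi$, taken at distances within $\sqrt d/m$ of $|s|$. It therefore tends to $\chi(|s|)$.

The measures $\mu_m$ satisfy \eqref{eq:first}, so $\ell^2\mu_m$ converges weakly along a subsequence. As in Step~1 of the proof of Theorem~\ref{th:types}, the limit is $\ell^2a\mu$, with $a\le1$ and $\mu$ a storm measure, and \eqref{eq:vague} holds. Hence $\Lambda_{\mu_m}\to a\Lambda_\mu$ on $\T^2$ when integrated against products of test functions. All these functions are $1$-Lipschitz in each $1/x_i$, so we may let the test functions concentrate at the level $1$. This gives \eqref{eq:chi} almost everywhere, and then for all $s\ne0$ by continuity.

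Finally, $\eta(A)=\min\{\eta(|s-s'|):s\ne s'\in A\}$ satisfies (H1)--(H4), and Theorem~\ref{th:real} gives (2). The same theorem, with $\eta\equiv1$, realizes every function of the form \eqref{eq:chi}.
\end{proof}

\subsection{Generalized max-mixtures}
We now allow the max-stable part of a max-mixture to be any process $X$ from Theorem~\ref{th:types}. When $a=1$, the AI part is given a slightly lighter tail instead of being removed.

\begin{Cor}\label{cor:univ}
Let $Z$ be an isotropic field which satisfies \textup{(D)} and whose coefficients $\eta(A)$ all exist. Let $a$ and $X$ be as in Theorem~\ref{th:types}. There is a smooth, mixing, AI isotropic field $Y$, independent of $X$, such that
\[
Z^*=\begin{cases}\max\{aX,(1-a)Y\}&\text{if }a<1,\\ \max\{X,\ Y/\log(e+Y)\}&\text{if }a=1,\end{cases}
\]
has the same limit $M$ as $Z$, and the same $\eta(h)$ wherever $\eta(h)\ge1/2$. If $Z$ is associated, then $Z^*$ and $Z$ have the same $\eta(A)$ for every $A$.
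\end{Cor}

\begin{proof}
Take $Y$ from Theorem~\ref{th:real}, with mixture coefficient $0$ and with the function $\eta$ of $Z$. The limit of $Z^*$ is then $\max\{aX,(1-a)N\}$.

Put $\kappa=1/\eta$, $\kappa(\{s\})=1$ and $\kappa(\emptyset)=0$. The second component of $Z^*$ exceeds $t$ on a set $A_0$ with probability $t^{-\kappa(A_0)+o(1)}$. Taking $A_0=A$ gives the required lower bound.

On $A$, the vector $aX$ is the maximum of a Poisson process. If $Z^*>t$ on $A$, there is a partition $A=A_0\cup A_1\cup\dots\cup A_n$, with $A_0$ possibly empty, such that the second component exceeds $t$ on $A_0$ and distinct Poisson points exceed $t$ on $A_1,\dots,A_n$. For a given partition, this has probability at most
\[
t^{-\kappa(A_0)+o(1)}\prod_{j=1}^n\frac{a\chi_X(A_j)}t ,
\]
where $\chi_X=1$ on singletons. By (H4), the product vanishes unless $\kappa(A_j)=1$ for all $j\ge1$. In that case the exponent is $-\sum_{j\ge0}\kappa(A_j)+o(1)$.

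The upper bound follows as soon as $\kappa(A)\le\sum_j\kappa(A_j)$. For a pair, this is the condition $\eta\ge1/2$. For an associated field it always holds, because $\bP(A\subset E_t)\ge\prod_j\bP(A_j\subset E_t)$.
\end{proof}

\section{The $F$-madogram and some examples}\label{se:ex}

\subsection{What pairs of sites can identify}
Under (D), the $F$-madogram of the normalized block maxima converges to \eqref{eq:mado}, with $\chi$ given by \eqref{eq:chi}. The nugget of this limit determines $\chi(0+)$, which is the mixture coefficient of a classical max-mixture. In general $\chi(0+)$ is only a lower bound for $a$. The next result shows that the bivariate limits of a classical max-mixture give no further information on $a$.

\begin{Pro}\label{pro:twin}
Let $Z$ be a classical max-mixture with coefficient $a_0\in(0,1)$, whose pairwise coefficients $\eta(h)$ exist. For every $a\in[a_0,1]$ there is a smooth mixing isotropic field $Z'$, satisfying \textup{(D)}, such that:
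\begin{itemize}
\item[(i)] $Z'$ has mixture coefficient $a$;
\item[(ii)] at every distance, $Z'$ and $Z$ have the same bivariate limit law, the same limiting $F$-madogram and the same $\eta(h)$;
\item[(iii)] for every ball $B$ and every $v>a_0/a$,
\[
t\,\bP\big(|\{Z'>t\}\cap B|>v|B|\big)\to0 .
\]
\end{itemize}
For $Z$ itself and any $v\in(0,1)$, the quantity in \textup{(iii)} has a positive lower limit when $B$ is small enough.
\end{Pro}

\begin{proof}
By Corollary~\ref{cor:classical}, $Z$ has mixture coefficient $a_0$ and a plain storm measure $\mu$. Put $\rho=a_0/a$, and let $\mu'$ be $1/\rho$ times the image of $\mu$ under the pointwise multiplication $q\mapsto\rho q$. This is a storm measure, and on $\T^k$,
\[
a\Lambda_{\mu'}=\rho^{k-2}\,a_0\Lambda_\mu .
\]
Apply Theorem~\ref{th:real} to $(a,\mu')$, taking for $\eta(A)$ the minimum of the pairwise coefficients of $Z$. This gives (i) and (ii). Since $q\le\rho$ $\mu'$-a.e., Theorem~\ref{th:types}(iv) gives (iii).

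For $Z$, let $\bar q=|B|^{-1}\int_Bq(s,1)\,ds$. We have $\int\bar q\,d\mu=1$, and $\int\bar q^2d\mu\to1$ as $B$ shrinks, because $\mu$ is plain. So $\mu(\bar q>v)>0$ for small $B$, and Theorem~\ref{th:types}(iv) applies again.
\end{proof}

Thus the same bivariate limits may come from a mixture of solid storms and isolated showers, or from extended storms which are intermittent inside. The two situations carry different risks for a catchment. Triples of nearby sites distinguish them, by Corollary~\ref{cor:classical}.

\subsection{Behaviour outside the usual models}
Let $\mu$ be the image of $\pi^{-d/2}\xi^{-2}d\xi\,dz$ under $q(s,x)=e^{-|s-z|^2}\one\{x<\xi\}$, and take $a=1$. Then \eqref{eq:chi} gives a smooth isotropic field with
\[
\chi(h)=2^{-d/2}e^{-h^2/2}.
\]
No classical max-mixture has this function. Indeed, if $W$ is a spectral process of its max-stable part, then $\chi(0+)-\chi(|s|)=\frac a2\bE|W(0)-W(s)|$. This is subadditive in $|s|$, so it cannot be $o(|s|)$ without vanishing identically.

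Next, consider a classical max-mixture with an inverse max-stable part $Y$, which is AD exactly at the distances $h<h^*$, as in \cite{BGT,AMRV}. Then $\eta=1$ below $h^*$, whereas $\eta(h^*)=\eta_Y(h^*)<1$. Theorem~\ref{th:pair} shows that general processes need not have this jump. The same $\chi$ is compatible with every continuous $\eta$ in $(0,1]$ that equals $1$ on $(0,h^*]$.

\subsection{Sharpness of the limit theorem}\label{se:sharp}
Exceptional configurations do occur. Let $\vartheta$ be uniform on the unit sphere, let $U$ be an independent uniform variable on $\R/\mathbb Z$, and put
\[
W_m(s)=4\cdot\one\{m\,\vartheta\cdot s+U\in[0,\tfrac14)\ \mathrm{mod}\ 1\}.
\]
For integers $n_j$, as $m\to\infty$,
\[
\bE\exp\Big(2\pi i\sum_jn_j(m\,\vartheta\cdot s_j+U)\Big)\longrightarrow\one\Big\{\sum_jn_j=0,\ \sum_jn_js_j=0\Big\}.
\]
So the phases, and with them $W_m$, converge in law at every configuration. Use these processes in Step~1 of the proof of Theorem~\ref{th:real}, with $a=1$ and $b_m=4$. The functions $\Lambda_m$ converge, which is all that \eqref{eq:G1} requires. Lemma~\ref{lem:patch} and the marginal transformation then give a smooth mixing isotropic field which satisfies (D).

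At almost every triple the limiting phases are independent, so $\chi=1/16$. By continuity, $a\Lambda_\mu=1/16$ at all triples with unit levels. At three equally spaced collinear sites, however, the limiting phases are $(U-U',U,U+U')$, with $U'$ uniform and independent of $U$. They all lie in $[0,\frac14)$ with probability $1/32$, so $\chi=1/8$.

Isotropy is also needed. Let $Z(s)$ depend only on the first coordinate of $s$, through a stationary AI process on the line. Almost every pair of sites is AI, so \eqref{eq:ae} forces $a=0$. Yet the limit is not white noise.

\section{Conclusions}\label{se:concl}

For an isotropic field in dimension $d\ge2$, finite-dimensional convergence of the maxima implies a canonical max-mixture structure in the limit, and the mixture coefficient has a geometric meaning. At pairs of sites and at almost every larger configuration, the only limiting feature that classical max-mixtures omit is a nugget effect inside the storms. We have not classified the laws at the exceptional configurations, which can include regular grids.

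The two usual dependence measures behave very differently. The function $\chi$ must have the form \eqref{eq:chi}. Where $\chi$ vanishes, $\overline\chi$ is constrained in $(-1,1]$ only by its Baire class. Finally, reading the mixture coefficient from the limiting $F$-madogram amounts to assuming that the storms are plain. The three-site criterion of Corollary~\ref{cor:classical} identifies the quantity on which a test of this assumption could be based.

\end{document}
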